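\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\Ker}{\mathrm{Ker}\,}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf\Large Limits of Separable Concave Penalties:\\ Relaxation Degree and Uniform Sparse Recovery\footnotetext{2020 {\it Mathematics Subject Classification}. Primary 94A12; Secondary 90C26.
\endgraf{\it Key words and phrases.} relaxation degree, concave penalty, $\ell_q$ minimization, null space property, restricted isometry property.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

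\begin{abstract}
In this article, we bound the recovery power of an arbitrary normalized separable concave penalty $P$ on $\R^N$ by one number, the relaxation degree $\RD_P$ of Li, Chen, Ge, and Yang. The results concern uniform exact recovery, by global minimizers, from $M<N$ noiseless measurements. Fix $q\in(0,1)$, let $P_q$ be the $\ell_q$ penalty, and put $\Theta:=M(\RD_{P_q}/\RD_P)^{q/(1-q)}$. We prove three results.
(i) On a matrix with restricted isometry constant $\delta_{2s}\le\delta<1$, the penalty $P$ can recover all $s$-sparse vectors while $\ell_q$ does not only if $\Theta\ge c(q,\delta)s$. This is optimal up to the constant for every $\delta$ above the sharp $\ell_q$ threshold, when $s$ is large and at most a small multiple of $M/\log(eN/M)$.
(ii) On an arbitrary matrix, the sparsity recoverable by $P$ exceeds that recoverable by $\ell_q$ by at most $1$ if $\Theta$ is small, and by at most $1+C(q)N\Theta^2/M$ in general. The latter order is attained when $\Theta$ is large and $N\Theta^2/M\le M/\log(eN/M)$.
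(iii) On Gaussian matrices with $M/N\to\zeta\in(0,1)$, with probability tending to one, no such penalty with $\RD_P\ge\RD_{P_q}$ improves the sparsity recoverable by $\ell_q$ by more than a factor $1+O(1/\log N)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Compressed sensing asks when a sparse vector $x\in\R^N$ can be found from $y=Ax$, where $A\in\R^{M\times N}$ and $M<N$; see \cite{CRT06,FR13}. Minimizing the number of nonzero entries under this constraint is NP-hard, and one commonly turns to
\begin{equation}\label{min}
\min_{z\in\R^N}P(z)\quad\text{subject to}\ \ Az=y,\qquad\text{where}\ \ P(z):=\sum_{i=1}^N\rho(|z_i|)
\end{equation}
and $\rho$ is concave. The choice $\rho(t)=t^q$ with $q\in(0,1]$ gives the $\ell_q$ penalty $P_q$. Li, Chen, Ge, and Yang \cite{LCGY26} recently studied the penalty $P_{a,p}$ generated by $\rho(t)=(a+1)t^p/(a+t^p)$. For $p=1$, this is the transformed $\ell_1$ penalty studied in \cite{ZX18}.

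Guarantees for \eqref{min} are often stated through the restricted isometry property (RIP). Cai and Zhang \cite{CZ14} proved that $\ell_1$ minimization recovers all $s$-sparse vectors if $\delta_{2s}<1/\sqrt2$. Zhang and Li \cite{ZL19} proved the same for $\ell_q$ minimization if $\delta_{2s}<\delta(q)$, where
\begin{equation}\label{ZL}
\delta(q):=\frac{\eta}{2-q-\eta}\qquad\text{and $\eta>0$ solves}\qquad q\eta^{2/q}+2\eta=2-q.
\end{equation}
Both constants match examples of Davies and Gribonval \cite{DG09}. For data rescaled so that a feasible vector has penalty at most $1$, \cite{LCGY26} gives a RIP bound for $P_{a,p}$ that tends to $\delta(p)$ as $a\to\infty$.

To compare penalties, \cite{LCGY26} also introduces the \emph{relaxation degree} $\RD_P$, the length of a diagonal vector on the level set $\{P=1\}$. Experiments there suggest that $\RD_P$ is correlated with recovery, while an example shows that it does not determine recovery. This raises an extremal question: \emph{how well can a penalty with a given relaxation degree perform, however many parameters it has?}

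Earlier comparisons do not settle this. Gribonval and Nielsen \cite{GN07} showed that separable concave penalties are never worse than $\ell_1$ for uniform recovery, and Tran and Webster \cite{TW19} treated nonseparable penalties. In the other direction, Liu, Jin, and Gu \cite[Section IV]{LJG15} showed that $P$ is no better than $\ell_q$, outside a null set of matrices, if $\rho(t)/t^q$ has a finite positive limit at $0$ or at $\infty$; see also \cite{CG14} for $q=1$. The relaxation degree prescribes only one value of the normalized function $\rho$ and gives no such limit. In fact, our extremal penalties behave like a very small power of $t$ at both $0$ and $\infty$.

We answer the question in terms of
\begin{equation}\label{Theta}
\Theta:=M\left(\frac{\RD_{P_q}}{\RD_P}\right)^{\frac q{1-q}},\qquad q\in(0,1).
\end{equation}
Let $s_P(A)$ be the largest $s$ for which \eqref{min} recovers all $s$-sparse vectors, and let $s_q(A):=s_{P_q}(A)$. Our contributions are the following.
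\begin{enumerate}
\item[(i)] If $\delta_{2s}\le\delta<1$ and $s_q(A)<s\le s_P(A)$, then $\Theta\gtrsim s$. If $P$ need only recover the $s$-sparse signals with $P(x)\le1$, the threshold becomes $\Theta\gtrsim1$. Both thresholds are optimal in order for every $\delta\in(\delta(q),1)$, when $s$ is large and at most a small multiple of $M/\log(eN/M)$.
\item[(ii)] For every matrix, $s_P(A)-s_q(A)\le1$ if $\Theta$ is small, and $s_P(A)-s_q(A)\lesssim1+N\Theta^2/M$ in general. The second bound is attained in order if $\Theta$ is large and $N\Theta^2/M\le M/\log(eN/M)$.
\item[(iii)] For Gaussian matrices with $M$ proportional to $N$, the $\ell_q$ penalty asymptotically maximizes $s_P(A)$ among all normalized separable concave penalties with $\RD_P\ge\RD_{P_q}$.
\end{enumerate}
The upper bounds come from averaging the null space inequality over the amplitude of the signal. Averaging dilates of a function against a power weight is an idea from the theory of Orlicz sequence spaces, due to Lindenstrauss and Tzafriri \cite{LT73}. The point here is that a single tangent line of $\rho$ controls the error. Our examples contain a block with a one-dimensional kernel, as in \cite{DG09}.

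Section \ref{s2} states and proves the comparison theorems. Section \ref{s3} constructs the extremal penalties and matrices, Section \ref{s4} treats Gaussian matrices, and Section \ref{s5} sums up.

A few conventions remain to be fixed. We always take $1\le M<N$ and, unless stated otherwise, $q\in(0,1)$. The vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^\complement$. The constant $\delta_k=\delta_k(A)$ is the least $\delta\ge0$ such that $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $k$-sparse $x$. We write $f\lesssim g$ if $f\le Cg$, and $f\sim g$ if $f\lesssim g\lesssim f$. Here $C$ depends only on $q$ and, where they occur, on $\delta$ and on the limit $\zeta$ of $M/N$. No constant depends on the penalty.

\section{Comparison with $\ell_q$ Minimization}\label{s2}

Subsection \ref{s21} recalls the relaxation degree and the null space property. The two comparison theorems are stated in Subsection \ref{s22} and proved in Subsection \ref{s23}.

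\subsection{Relaxation Degree and Recovery Order}\label{s21}

Let $\mathcal P$ be the class of penalties $P$ as in \eqref{min} for which $\rho$ is continuous, concave, and strictly increasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(1)=1$. This is the class used in \cite{LCGY26}.

\begin{definition}
Let $P\in\mathcal P$ and $t_N:=\rho^{-1}(1/N)$. The \emph{relaxation degree} of $P$ is $\RD_P:=\sqrt N\,t_N$. Given $A$, we say that $P$ \emph{recovers} $x$ if $x$ is the unique minimizer of \eqref{min} with $y=Ax$. The \emph{recovery order} $s_P(A)$ is the largest integer $s\ge0$ such that $P$ recovers every $s$-sparse vector.
\end{definition}

Concavity gives $\rho(t)\ge t$ on $[0,1]$, so $t_N\le1/N$. Since $\RD_{P_q}=N^{1/2-1/q}$, we can rewrite \eqref{Theta} as
\begin{equation}\label{D}
\Theta=\omega D^{\frac q{1-q}},\qquad\text{where}\quad\omega:=\frac MN<1\quad\text{and}\quad D:=\frac1{Nt_N}=\frac1{\sqrt N\,\RD_P}\ge1.
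\end{equation}

The next lemma is due to Gribonval and Nielsen \cite{GN07}. It holds for matrices of any size.

\begin{lemma}\label{GN}
Let $P\in\mathcal P$.
\begin{enumerate}
\item[\rm(i)] One has $s\le s_P(A)$ if and only if $P(u_S)<P(u_{S^\complement})$ for all nonzero $u\in\Ker A$ and all $S$ with $|S|\le s$.
\item[\rm(ii)] One has $s_1(A)\le s_P(A)$, and $s_q(A)$ is nonincreasing in $q\in(0,1]$.
\end{enumerate}
\end{lemma}

\subsection{Comparison Theorems}\label{s22}

Under the RIP, a penalty whose relaxation degree is too large gains nothing over $\ell_q$.

\begin{theorem}\label{RIP}
Let $q\in(0,1)$ and $\delta\in[0,1)$. There is a constant $c_1=c_1(q,\delta)>0$, continuous in $q$, with the following property. Let $P\in\mathcal P$, $s\in\mathbb N$, $E\in[1,\infty]$, and let $A\in\R^{M\times N}$ satisfy $\delta_{2s}\le\delta$. If $P$ recovers every $s$-sparse $x$ with $P(x)\le E$ and if $s_q(A)<s$, then
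$$\Theta\ge c_1\min\{E,s\}.$$
\end{theorem}

Without any condition on the matrix, the gain is still limited.

\begin{theorem}\label{all}
Let $q\in(0,1)$. There are positive constants $c_2$ and $C_2$, depending only on $q$, such that the following hold for every $P\in\mathcal P$ and $A\in\R^{M\times N}$.
\begin{enumerate}
\item[\rm(i)] If $\Theta\le c_2$, then $s_P(A)\le s_q(A)+1$.
\item[\rm(ii)] In all cases, $s_P(A)\le s_q(A)+1+C_2N\Theta^2/M$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] The conclusion of Theorem \ref{RIP} says that
$$\RD_P\le\left(\frac{M}{c_1\min\{E,s\}}\right)^{\frac1q-1}\RD_{P_q}.$$
The case $E=\infty$ is ordinary uniform recovery. The case $E=1$ corresponds to the normalization in \cite[Subsection 2.3]{LCGY26}. By \cite{ZL19}, the hypotheses can be met only if $\delta\ge\delta(q)$.
\item[(ii)] A small relaxation degree is not sufficient for a gain. Indeed, $\RD_{P_{a,1}}\to0$ as $a\to0^+$. Yet, if $\|u_S\|_1>\|u_{S^\complement}\|_1$ for some $u\in\Ker A$, then $P_{a,1}$ does not recover $\lambda u_S$ for small $\lambda>0$; compare \cite{CG14,LJG15}.
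\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{RIP} and \ref{all}}\label{s23}

We first choose a null vector that witnesses the failure of $\ell_q$ and has few nonzero entries. The reduction of the support is standard.

\begin{lemma}\label{witness}
Let $s>s_q(A)$, and assume that $\Ker A$ contains no nonzero $s$-sparse vector. After permuting the columns of $A$ and changing their signs, there is $u\in\Ker A$ such that $u_1\ge\cdots\ge u_N\ge0$, $u_s=1$, $u_i=0$ for $i>s+M$, and
\begin{equation}\label{K}
K:=\sum_{i\le s}u_i^q-\sum_{i>s}u_i^q\ge2[s-s_q(A)-1]\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $k:=s_q(A)+1$. By Lemma \ref{GN}(i), there are a nonzero $w\in\Ker A$ and a set $S$ with $|S|\le k$ and $P_q(w_S)\ge P_q(w_{S^\complement})$. In particular, $w_S\ne0$. Among the vectors $z$ supported in $S^\complement$ with $Az=Aw_{S^\complement}$ and $P_q(z)\le P_q(w_{S^\complement})$, choose one with the fewest nonzero entries.

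Suppose that $z$ has more than $M$ nonzero entries. Then its support carries a nonzero $v\in\Ker A$. Consider the largest closed interval containing $0$ on which no entry of $z+tv$ changes sign. This interval is not $\R$, and $t\mapsto P_q(z+tv)$ is concave and nonnegative on it. The minimum is therefore attained at a finite endpoint. The support is smaller there, which is a contradiction.

Thus $u:=w_S+z$ is a nonzero null vector with at most $k+M$ nonzero entries, and its $k$ largest entries carry at least half of $P_q(u)$. Rearrange it, and scale it so that $u_s=1$. Then $K\ge2\sum_{k<i\le s}u_i^q\ge2(s-k)$.
\end{proof}

The column operations change neither recovery nor the constants $\delta_k$. For the rest of this subsection, fix such a vector $u$. Put $T:=\{1,\ldots,s\}$, and let $\varepsilon_i:=1$ for $i\le s$ and $\varepsilon_i:=-1$ for $i>s$. Then $\varepsilon_i(u_i-1)\ge0$ for all $i$.

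Next, we remove the part of $\rho$ about which $\RD_P$ gives no information. Let $\theta:=\rho'_+(t_N)/D$. Since $\rho(t_N)/t_N=D$, we have $\theta\in(0,1]$. Define
$$\phi(t):=\begin{cases}\theta Dt&\text{if }0\le t\le t_N,\\ \rho(t)-(1-\theta)/N&\text{if }t\ge t_N.\end{cases}$$
This function is continuous, increasing, and concave. The tangent line $(1-\theta)/N+\theta Dt$ lies above $\rho$, and $\rho(t)\ge Dt$ on $[0,t_N]$. Hence
\begin{equation}\label{phi}
\phi(t)\le\theta Dt\qquad\text{and}\qquad\phi(t)\le\rho(t)\le\phi(t)+\frac{1-\theta}N,\qquad\forall\,t\ge0.
\end{equation}
Let $G(t):=\int_0^t\phi(y)y^{-q-1}\,dy$, which is at most $Dt^{1-q}/(1-q)$. For an index set $J\supset T^\complement$, define
$$K_J:=\sum_{i\in J}\varepsilon_iu_i^q,\qquad Z_J:=\frac1{1-q}\sum_{i\in J}|u_i-u_i^q|,\qquad W_J:=|K_J|+Z_J,$$
and
$$g_J(\lambda):=\sum_{i\in J}\varepsilon_i\phi(\lambda u_i).$$
We omit the subscript when $J=\{1,\ldots,N\}$.

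\begin{lemma}\label{average}
For any $J\supset T^\complement$ and $\lambda,\Lambda\in(0,\infty)$, the following hold.
\begin{enumerate}
\item[\rm(i)] $|g_J(\lambda)|\le\theta DW_J\lambda$.
\item[\rm(ii)] If $P$ recovers $\lambda u_T$, then $\sum_{i\notin J}\rho(\lambda u_i)+g_J(\lambda)\le(1-\theta)\omega$.
\item[\rm(iii)] $\displaystyle\int_0^\Lambda g_J(\lambda)\frac{d\lambda}{\lambda^{q+1}}=G(\Lambda)K_J+\sum_{i\in J}u_i^q|G(\Lambda u_i)-G(\Lambda)|$.
\item[\rm(iv)] $\displaystyle\int_0^\infty\min\{\omega,DW_J\lambda\}\frac{d\lambda}{\lambda^{q+1}}=\frac{\Theta^{1-q}W_J^q}{q(1-q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(t):=t^{-q}\phi(t)$, with $f(0):=0$. Almost everywhere, $f'(t)=t^{-q}[\phi'(t)-q\phi(t)/t]$. Both terms in the bracket lie in $[0,\theta D]$, so $|f'(t)|\le\theta Dt^{-q}$. Therefore, for $t\ge0$,
$$|\phi(\lambda t)-t^q\phi(\lambda)|=(\lambda t)^q|f(\lambda t)-f(\lambda)|\le\frac{\theta D\lambda}{1-q}|t-t^q|.$$
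Summing over $t=u_i$ gives $|g_J(\lambda)-\phi(\lambda)K_J|\le\theta D\lambda Z_J$. Together with \eqref{phi}, this proves (i).

For (ii), the vector $-\lambda u_{T^\complement}$ differs from $\lambda u_T$ and has the same measurements. Hence $P(\lambda u_T)<P(\lambda u_{T^\complement})$. Now use $\rho\ge\phi$ on $T\cap J$, and use $\rho\le\phi+(1-\theta)/N$ on the at most $M$ nonzero entries outside $T$.

A change of variables shows that the integral in (iii) equals $\sum_{i\in J}\varepsilon_iu_i^qG(\Lambda u_i)$. Since $G$ is increasing and $\varepsilon_i(u_i-1)\ge0$, this gives (iii). Finally, (iv) is trivial if $W_J=0$. Otherwise, split the integral at $\omega/(DW_J)$ and use $\Theta^{1-q}=\omega^{1-q}D^q$.
\end{proof}

In particular, if $P$ recovers $\lambda u_T$ for every $\lambda\in(0,\Lambda]$, then
\begin{equation}\label{master}
G(\Lambda)K+\sum_{i=1}^Nu_i^q|G(\Lambda u_i)-G(\Lambda)|\le\frac{\Theta^{1-q}W^q}{q(1-q)}.
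\end{equation}

The RIP forces $u$ to be neither too peaked nor too flat.

\begin{lemma}\label{shape}
Assume that $\delta_{2s}\le\delta<1$. Put $\kappa:=\sqrt{(1+\delta)/(1-\delta)}$ and $B:=(2\kappa)^{1/(1-q)}$. Then $\|u_T\|_1\le Bs$, $W\le Bs/(1-q)$, and
$$Y:=\sum_{i\le s}(u_i^q-1)+\sum_{i>s}u_i^q(1-u_i)\ge\frac s{20\kappa^4}.$$
\end{lemma}

\begin{proof}
Note that $2s\le M$. Let $R:=\sum_{i>2s}u_i^q$. As in \cite{CRT06}, cut $\{i>2s\}$ into consecutive blocks $T_1,T_2,\ldots$ of length $s$, the last one possibly shorter. The entries in these blocks are at most $1$. Hence $\|u_{T_1}\|_2\le\sqrt R$ and
$$\sum_{l\ge2}\|u_{T_l}\|_2\le\frac1{\sqrt s}\sum_{l\ge1}\|u_{T_l}\|_1\le\frac R{\sqrt s}.$$
Since $Au=0$, the RIP yields
\begin{equation}\label{block}
s\le\|u_T\|_1\le\sqrt s\,\|u_{\{1,\ldots,2s\}}\|_2\le\kappa\left(\sqrt{sR}+R\right).
\end{equation}
By $u_s=1$, $K\ge0$, and H\"older's inequality, both $s$ and $R$ are at most $\sum_{i\le s}u_i^q\le s^{1-q}\|u_T\|_1^q$. So \eqref{block} gives $\|u_T\|_1\le2\kappa s^{1-q}\|u_T\|_1^q$, that is, $\|u_T\|_1\le Bs$. Moreover,
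$$(1-q)W\le K+\sum_i\varepsilon_i(u_i-u_i^q)=\sum_i\varepsilon_iu_i\le Bs.$$

Inequality \eqref{block} also gives $R\ge s/(4\kappa^2)$. All terms of $Y$ are nonnegative, so $R(1-u_{2s})\le Y$. Using $K\ge0$ again, we obtain
$$R\le\sum_{i\le s}u_i^q-\sum_{s<i\le2s}u_i^q\le Y+s(1-u_{2s}).$$
Multiplying by $R$ gives $R^2\le(R+s)Y$. Thus $Y\ge s/[4\kappa^2(1+4\kappa^2)]\ge s/(20\kappa^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RIP}]
Lemma \ref{witness} applies because $\delta_{2s}<1$. Let
$$\tau:=\frac{\min\{E,s\}}s,\qquad t_*:=\rho^{-1}(\tau)\le\tau,\qquad\Lambda:=\frac{t_*}B.$$
For $\lambda\le\Lambda$, Jensen's inequality and Lemma \ref{shape} give $P(\lambda u_T)\le s\rho(\lambda B)\le s\tau\le E$. Hence $P$ recovers $\lambda u_T$, and \eqref{master} holds.

Since $\tau\ge1/s\ge2/N$, \eqref{phi} gives $\phi(t_*)\ge\tau/2$. By concavity and $\Lambda\le\tau$,
$$\Lambda^{-q}\phi(\Lambda)\ge\frac{\tau^{1-q}}{2B}.$$
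Concavity also gives $\phi(\Lambda y)\ge\phi(\Lambda)\min\{y,1\}$. Therefore,
$$t^q|G(\Lambda t)-G(\Lambda)|\ge\frac{\tau^{1-q}}{2B}\,t^q\left|\int_1^t\frac{\min\{y,1\}}{y^{q+1}}\,dy\right|\ge\frac{\tau^{1-q}}{2B}\begin{cases}t^q-1&\text{if }t\ge1,\\t^q(1-t)&\text{if }t\le1.\end{cases}$$
Insert this into \eqref{master}, and use $K\ge0$ and Lemma \ref{shape}. We obtain
$$\frac{\tau^{1-q}s}{40B\kappa^4}\le\frac{\tau^{1-q}Y}{2B}\le\frac{\Theta^{1-q}}{q(1-q)}\left(\frac{Bs}{1-q}\right)^q.$$
It follows that $\Theta\ge c_1\tau s$ with $c_1:=[q(1-q)^2/(40B^2\kappa^4)]^{1/(1-q)}$, which proves Theorem \ref{RIP}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
We may assume that $s:=s_P(A)>s_q(A)$. Then Lemma \ref{witness} applies, and $P$ recovers $\lambda u_T$ for every $\lambda>0$. Since $\phi(1)\ge1-1/N\ge1/2$, we have $\phi(y)\ge y/2$ on $[0,1]$. Hence, if $\Lambda\le1$ and $\Lambda u_i\le1$ for all $i\in J$, then
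\begin{equation}\label{low}
\sum_{i\in J}u_i^q|G(\Lambda u_i)-G(\Lambda)|\ge\frac12\Lambda^{1-q}Z_J.
\end{equation}
Also, $G(\Lambda)\ge\Lambda^{1-q}/2$ for every $\Lambda\le1$.

To prove (i), take $\Lambda:=1/u_1$ in \eqref{master}. By \eqref{low} and $K\ge0$, its left-hand side is at least $u_1^{q-1}W/2$. Thus
$$W\le\left[\frac2{q(1-q)}\right]^{\frac1{1-q}}\Theta u_1.$$
The inequality $u_1^q\le1+q(u_1-1)$ gives $u_1\le1+Z\le1+W$. If $\Theta\le c_2:=\frac12[q(1-q)/2]^{1/(1-q)}$, we conclude that $W\le(1+W)/2$, so $K\le W\le1$. By \eqref{K}, $s\le s_q(A)+1$.

To prove (ii), we separate the very large entries. Let
$$H:=2\left(\frac{4D}{1-q}\right)^{\frac1{1-q}},\qquad J:=\{i:u_i\le H\},\qquad b:=\sum_{i\notin J}u_i^q.$$
Then $J\supset T^\complement$, $G(2/H)\le1/4$, and $K_J=K-b\ge-b$. Let $n(\lambda)$ be the number of indices $i\notin J$ with $\lambda u_i\ge1$. We claim that
\begin{equation}\label{count}
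n(\lambda)+g_J(\lambda)\le\min\{\omega,DW_J\lambda\},\qquad\forall\,\lambda>0.
\end{equation}
By Lemma \ref{average}(ii) and $\rho(1)=1$, the left-hand side is at most $(1-\theta)\omega$. If $n(\lambda)=0$, the claim now follows from Lemma \ref{average}(i). If $n(\lambda)\ge1$, then
$$\theta\le1-(1-\theta)\omega\le-g_J(\lambda)\le\theta DW_J\lambda.$$
So $DW_J\lambda\ge1>\omega$, and the claim holds again.

Put $X:=\Theta^{1-q}W_J^q/[q(1-q)]$. We integrate \eqref{count} against $\lambda^{-q-1}d\lambda$ over $(0,\Lambda)$ for three values of $\Lambda$, each time using (iii) and (iv) of Lemma \ref{average}.

First take $\Lambda=2/H$. Each $i\notin J$ contributes to the integral of $n$ at least
$$\int_{1/u_i}^{2/u_i}\frac{d\lambda}{\lambda^{q+1}}=\frac{1-2^{-q}}qu_i^q\ge\frac{u_i^q}2.$$
Since $G(\Lambda)K_J\ge-b/4$, we obtain $b\le4X$.

Next take $\Lambda=1$. Then $G(1)K_J\le X$, so $K_J\le2X$. Consequently, $|K_J|\le4X$ and $K\le6X$.

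Finally take $\Lambda=1/H$. By \eqref{low}, $H^{q-1}Z_J/2\le X+b/4\le2X$.

Altogether, $W_J\le8H^{1-q}X$. Substituting this into the definition of $X$ and using \eqref{D}, we find that
$$X\le\left[\frac8{q(1-q)}\right]^{\frac1{1-q}}\Theta H^q\lesssim\Theta D^{\frac q{1-q}}=\frac NM\Theta^2.$$
By \eqref{K}, $s\le s_q(A)+1+3X$. This proves Theorem \ref{all}.
\end{proof}

\section{Sharpness}\label{s3}

Subsection \ref{s31} states the matching lower bounds, and Subsection \ref{s32} contains the constructions.

\subsection{Extremal Penalties and Matrices}\label{s31}

We use the following fact; see \cite{BDDW08} or \cite[Theorem 9.2]{FR13}. There is an absolute constant $C$ such that a suitably scaled $m\times N$ Gaussian matrix has $\delta_{2s}\le1/3$ whenever $m\ge Cs\log(eN/s)$, with a probability that is positive and tends to $1$ as $m\to\infty$. We can therefore fix an absolute constant $c_0\in(0,1/12]$ with the following property. If
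\begin{equation}\label{range}
1\le s\le\frac{c_0M}{\log(eN/M)},
\end{equation}
then some matrix with $\lfloor M/2\rfloor+1$ rows and $N$ columns has $\delta_{2s}\le1/3$.

In this section, a number $d\in(0,N^{-1/2}]$ is prescribed. We define $t_N:=d/\sqrt N$, and we define $D$ and $\Theta$ by \eqref{D} with $d$ in place of $\RD_P$.

\begin{theorem}\label{sharp}
Let $q\in(0,1)$. There is $C_3=C_3(q)$ such that, in each of the following cases, there exist $P\in\mathcal P$ with $\RD_P=d$ and $A\in\R^{M\times N}$ having the stated properties.
\begin{enumerate}
\item[\rm(i)] Let $\delta\in(\delta(q),1)$ and $E\in[1,\infty]$. Suppose that $s$ satisfies \eqref{range} and is sufficiently large in terms of $q$ and $\delta$, and that $\Theta\ge C_3\min\{E,s\}$. Then $\delta_{2s}\le\delta$, $s_q(A)<s$, and $P$ recovers every $s$-sparse $x$ with $P(x)\le E$.
\item[\rm(ii)] Suppose that $j\in\mathbb N$, $\Theta\ge C_3j$, and $11j^2N/M\le c_0M/\log(eN/M)$. Then $s_q(A)<j$ and $s_P(A)\ge10j^2N/M$.
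\item[\rm(iii)] Suppose that $d\le1/(2\sqrt N)$ and that $s$ satisfies \eqref{range}. Then $s_q(A)<s\le s_P(A)$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] Part (i) shows that Theorem \ref{RIP} is optimal up to its constant. Part (iii) shows that the term $1$ in Theorem \ref{all} cannot be removed.
\item[(ii)] Let $C:=\max\{C_3,\sqrt{11/c_0}\}$. Suppose that $\Theta\ge C$ and $N\Theta^2/M\le M/\log(eN/M)$. Theorem \ref{sharp}(ii) with $j:=\lfloor\Theta/C\rfloor$ and Theorem \ref{all}(ii) give
$$\max_{P\in\mathcal P,\ \RD_P=d}\ \max_{A\in\R^{M\times N}}[s_P(A)-s_q(A)]\sim\frac NM\Theta^2.$$
\item[(iii)] Let $M/N\to\zeta\in(0,1)$ and $d=\RD_{P_p}$ with $p\in(0,1)$. Then $\Theta\sim N^{q(1-p)/[p(1-q)]}$. For arbitrary matrices, the critical exponent is therefore $q=p/(2-p)$. Below it, $s_P(A)\le s_q(A)+o(N)$ for all $A$ and all $P\in\mathcal P$ with $\RD_P=d$. At it, one can have $s_P(A)\gtrsim N$ and $s_q(A)\lesssim\sqrt N$.
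\end{enumerate}
\end{remark}

\subsection{Proof of Theorem \ref{sharp}}\label{s32}

The three constructions share one device. We add to the penalty a term that charges on the order of $1/N$ or more for each nonzero entry, and we give the null vector on the order of $M$ tiny entries. The $\ell_q$ penalty barely notices these entries, while $P$ gains a margin of order at least $\omega$.

\begin{lemma}\label{floor}
Let $s$ satisfy \eqref{range}, $E\in[1,\infty]$, $k\in\{1,\ldots,s\}$, and $2s\le n\le4s$. Let $v_1\ge\cdots\ge v_n=1$ satisfy $\sum_{i\le k}v_i^q>\sum_{i>k}v_i^q$. Let $\psi$ be continuous, concave, and nondecreasing on $[0,\infty)$, with $\psi(0)=0$, $\psi(1)=1$, and $\psi(t)\le Dt/2$.

Call $\lambda>0$ \emph{admissible} if $\sum_{i>s}\psi(\lambda v_i)\le2E$. Assume that every admissible $\lambda$ satisfies
\begin{equation}\label{defect}
\Delta(\lambda):=\sum_{i\le s}\psi(\lambda v_i)-\sum_{i>s}\psi(\lambda v_i)\le\frac\omega{10}.
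\end{equation}
Then there are $P\in\mathcal P$ with $\RD_P=d$ and $A\in\R^{M\times N}$ such that $s_q(A)<k$, $P$ recovers every $s$-sparse $x$ with $P(x)\le E$, and
\begin{equation}\label{mu}
\delta_{2s}(A)\le\max\left\{\frac13,\frac\mu{2-\mu}\right\},\qquad\text{where}\quad\mu:=\frac{\sum_{i\le2s}v_i^2}{\|v\|_2^2}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The matrix.} Let $m:=\lceil M/2\rceil$, so that $n\le M/3<m$. Put $u:=(v,\epsilon,\ldots,\epsilon)\in\R^m$, where $\epsilon\in(0,1)$ is so small that $\sum_{i\le k}u_i^q>\sum_{i>k}u_i^q$. Let the rows of $A_1\in\R^{(m-1)\times m}$ be an orthonormal basis of $u^\perp$ multiplied by $\sqrt{2/(2-\mu)}$. Then
$$\|A_1x\|_2^2=\frac2{2-\mu}\left(\|x\|_2^2-\frac{\langle x,u\rangle^2}{\|u\|_2^2}\right),$$
and the Cauchy--Schwarz inequality gives $\delta_{2s}(A_1)\le\mu/(2-\mu)$.

By the choice of $c_0$, after deleting columns we obtain $A_2\in\R^{(M-m+1)\times(N-m)}$ with $\delta_{2s}(A_2)\le1/3$. The block diagonal matrix $A:=\mathrm{diag}(A_1,A_2)$ satisfies \eqref{mu}. Its null vector $(u,0)$ shows that $s_q(A)<k$.

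\textbf{The penalty.} Let $Q:=10D\|v\|_1/\omega$. As $\nu\to0^+$, the quantity $\sum_{i>s}u_i^\nu-\sum_{i\le s}u_i^\nu$ tends to $m-2s\ge M/3$. We can therefore fix $\nu\in(0,1)$ such that $Nt_N^\nu\ge2$ and
\begin{equation}\label{nu}
\frac1{2N}\left(\sum_{i>s}u_i^\nu-\sum_{i\le s}u_i^\nu\right)>\frac\omega{10}Q^\nu.
\end{equation}
Define
$$b:=\frac{1-N\psi(t_N)}{Nt_N^\nu-1}\qquad\text{and}\qquad\rho(t):=\frac{\psi(t)+bt^\nu}{1+b}.$$
Since $N\psi(t_N)\le1/2$, we have $1/(2N)\le b\le1$. Thus $\rho$ generates some $P\in\mathcal P$. The choice of $b$ gives $\rho(t_N)=1/N$, that is, $\RD_P=d$.

We always have $\Delta(\lambda)\le D\|v\|_1\lambda$. For admissible $\lambda$, \eqref{defect} therefore gives
$$\Delta(\lambda)\le\frac\omega{10}\min\{1,Q\lambda\}\le\frac\omega{10}(Q\lambda)^\nu.$$
By \eqref{nu} and $b\ge1/(2N)$, every admissible $\lambda$ then satisfies
\begin{equation}\label{nsp}
\sum_{i\le s}\rho(\lambda u_i)<\sum_{i>s}\rho(\lambda u_i).
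\end{equation}

\textbf{Recovery.} Let $x$ be $s$-sparse with $P(x)\le E$, and suppose that $Az=Ax$ and $P(z)\le P(x)$. Split $x=(x',x'')$ and $z=(z',z'')$ according to the two blocks. By \cite{CZ14} and Lemma \ref{GN}(ii), $P(z'')\ge P(x'')$, with equality only if $z''=x''$. Hence $P(z')\le P(x')\le E$.

Write $z'=x'\pm\lambda u$ with $\lambda\ge0$, and let $S$ be the support of $x'$. If $\lambda>0$, then
$$\sum_{i>s}\psi(\lambda v_i)\le2\sum_{i>s}\rho(\lambda u_i)\le2P(\lambda u_{S^\complement})\le2P(z')\le2E,$$
so $\lambda$ is admissible. The subadditivity of $\rho$ and \eqref{nsp} give
$$P(z')\ge P(x')-P(\lambda u_S)+P(\lambda u_{S^\complement})>P(x'),$$
a contradiction. Thus $z'=x'$. Then $P(z'')\le P(x'')$, and so $z''=x''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In each case we verify the assumptions of Lemma \ref{floor}.

(i) Let $\eta$ be as in \eqref{ZL}. The increasing function $qt^{2/q}+2t-2+q$ is negative at $1/3$ and positive at $1$, so $\eta\in(1/3,1)$. Define
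$$l:=\lceil s/\eta\rceil\in(s,3s],\qquad H:=\left(\frac ls+\frac\omega{20s}\right)^{\frac1q},\qquad\tau:=\min\left\{\frac{2E}s,1\right\}.$$
Note that $1<H^q<4$. Let $v$ consist of $s$ entries equal to $H$, followed by $l$ entries equal to $1$. Since $sH^q>l$, we may take $k:=s$. For this vector,
$$\frac\mu{2-\mu}=\frac{H^2+1}{H^2+2l/s-1}\ge\frac13.$$
As $s\to\infty$, this expression converges, uniformly in $\omega$, to
$$\frac{\eta^{-2/q}+1}{\eta^{-2/q}+2\eta^{-1}-1}=\frac\eta{2-q-\eta}=\delta(q),$$
where the first equality follows from \eqref{ZL}. Hence \eqref{mu} gives $\delta_{2s}\le\delta$ for large $s$.

Let $\chi(t):=t^q$ on $[0,H]$. Extend $\chi$ beyond $H$ as a constant if $\tau=1$, and by its tangent line if $\tau<1$. Put
$$\psi(t):=\min\left\{\frac{Dt}2,\frac{\chi(t/\tau)}{\chi(1/\tau)}\right\}.$$
Since $D^{q/(1-q)}\ge\Theta\ge C_3$, we have $D\ge2$ if $C_3$ is large. Thus $\psi(1)=1$, and only \eqref{defect} remains to be checked.

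Let $w(t):=\alpha t^q$, where $\alpha:=\tau^{-q}/\chi(1/\tau)$. If $\tau<1$, then $\chi(t)\ge qH^{q-1}t$ for all $t\ge0$. If $\tau=1$, then $\alpha=1$. In both cases, $\alpha\lesssim\tau^{1-q}$.

For $\lambda\le\tau$, we have $w(\lambda)\le1$, $\psi(H\lambda)\le H^qw(\lambda)$, and $\psi(\lambda)=\min\{D\lambda/2,w(\lambda)\}$. The difference $w(\lambda)-\psi(\lambda)$ is at most the value of $w$ at the positive solution of $w(t)=Dt/2$. That is,
$$w(\lambda)-\psi(\lambda)\le\alpha^{\frac1{1-q}}\left(\frac2D\right)^{\frac q{1-q}}\le C\frac{\tau\omega}\Theta,$$
where $C$ depends only on $q$. Since $l\tau\le6\min\{E,s\}$, a large $C_3$ gives
$$\Delta(\lambda)\le(sH^q-l)w(\lambda)+l[w(\lambda)-\psi(\lambda)]\le\frac\omega{20}+\frac{6C}{C_3}\omega\le\frac\omega{10}.$$
If $\lambda>\tau=1$, then $\psi(H\lambda)\le H^q$ and $\psi(\lambda)\ge1$, so $\Delta(\lambda)\le\omega/20$. If $\lambda>\tau$ and $\tau<1$, then $l\psi(\lambda)\ge l\min\{\lambda,1\}>s\tau=2E$, so $\lambda$ is not admissible. This proves (i).

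(ii) Let $L:=\lceil10j/\omega\rceil$, $s:=jL$, $H:=(3L)^{1/q}$, and $E:=\infty$. Then $L\le11j/\omega$, so $s$ satisfies \eqref{range}. Also, $s\ge10j^2N/M$. Let $v$ consist of $j$ entries equal to $H$, followed by $3s-2j$ entries equal to $1$. Since $jH^q=3s>3s-2j$, we may take $k:=j$. Define
$$\psi(t):=\frac{L\min\{t,1\}+\min\{Ht,1\}}{L+1}.$$
Then $\psi(t)\le2Ht/L$. This is at most $Dt/2$ if $D\ge4\cdot3^{1/q}L^{(1-q)/q}$, that is, if $\Theta\ge(3\cdot4^q)^{1/(1-q)}\omega L$. As $\omega L\le11j$, this holds when $C_3$ is large. Finally,
$$\Delta(\lambda)=j[\psi(H\lambda)-L\psi(\lambda)]=\frac j{L+1}\left[\min\{H^2\lambda,1\}-L^2\min\{\lambda,1\}\right]\le\frac jL\le\frac\omega{10}.$$
This proves (ii).

(iii) Here $D\ge2$. Take $E:=\infty$, $k:=s$, $\psi(t):=\min\{t,1\}$, and $v:=(1+\omega/10,1,\ldots,1)\in\R^{2s}$. Then $\Delta(\lambda)=\psi(\lambda v_1)-\psi(\lambda)\le\omega/10$. The proof of Theorem \ref{sharp} is finished.
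\end{proof}

\section{Optimality of $\ell_q$ for Gaussian Random Matrices}\label{s4}

The Gaussian experiments in \cite[Subsection 4.1]{LCGY26} vary the penalty while keeping $\RD_P$ fixed. For uniform recovery by global minimizers, the next theorem identifies an asymptotically best penalty under this constraint. The competing penalty may depend on $N$ and on the matrix.

\begin{theorem}\label{gauss}
Let $q,\zeta\in(0,1)$. Let $A\in\R^{M\times N}$ have independent standard Gaussian entries, where $N\to\infty$ and $M/N\to\zeta$. There is $C_4=C_4(q,\zeta)$ such that, with probability tending to $1$, the following hold simultaneously for all $P\in\mathcal P$.
\begin{enumerate}
\item[\rm(i)] If $\RD_P\ge C_4\RD_{P_q}$, then $s_P(A)\le s_q(A)$.
\item[\rm(ii)] If $\RD_P\ge\RD_{P_q}$, then $s_P(A)\le(1+C_4/\log N)s_q(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use three events, each of probability tending to $1$. First, the RIP estimate quoted in Subsection \ref{s31} and \cite{CZ14} give $s_1(A)\ge cM$ for some $c=c(\zeta)>0$.

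Second, there is $\beta=\beta(q)<1$ such that $s_{q/2}(A)+1\le\beta M/2$. Indeed, by rotation invariance, the kernel of the first $M+1$ columns is distributed as the span of a standard Gaussian vector $\xi$. Choose $t$ slightly above the median of $|\xi_1|$, so that
$$\mathbb P(|\xi_1|>t)<\frac12\qquad\text{and}\qquad\mathbb E\left[|\xi_1|^{q/2}\mathbf 1_{\{|\xi_1|>t\}}\right]>\frac12\mathbb E|\xi_1|^{q/2}.$$
Take $\beta\in(2\mathbb P(|\xi_1|>t),1)$. By the law of large numbers, with probability tending to $1$ the set $\{i:|\xi_i|>t\}$ has at most $\beta M/2$ elements and carries more than half of $P_{q/2}(\xi)$. Lemma \ref{GN}(i) then gives the assertion.

Third, Blanchard, Cartis, and Tanner \cite{BCT11} proved the following for fixed $\beta,\zeta\in(0,1)$. With probability tending to $1$, the singular values of all $M\times\lfloor\beta M\rfloor$ submatrices of $A/\sqrt M$ lie in a fixed compact subinterval of $(0,\infty)$. Rescaling $A$ does not affect recovery, so we may assume that $\delta_{\lfloor\beta M\rfloor}\le\delta$ for some $\delta=\delta(q,\zeta)<1$.

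Assume that all three events occur, and let $r\in[q/2,q]$. By Lemma \ref{GN}(ii), $cM\le s_r(A)+1\le\beta M/2$. Apply Theorem \ref{RIP} with exponent $r$, order $s_r(A)+1$, and $E=\infty$. Since $c_1$ is positive and continuous in the exponent, there is $C_*=C_*(q,\zeta)>1$ such that, for all these $r$ and all $P\in\mathcal P$,
\begin{equation}\label{uniform}
\RD_P\ge C_*\RD_{P_r}\quad\Longrightarrow\quad s_P(A)\le s_r(A).
\end{equation}
Taking $r=q$ proves (i).

For (ii), define $r$ by $1/r=1/q+(\log C_*)/\log N$. Then $\RD_{P_q}=C_*\RD_{P_r}$ and $0<q-r\le(\log C_*)/\log N$, so $r\ge q/2$ for large $N$. By \eqref{uniform}, $s:=s_P(A)\le s_r(A)$. In particular, $\delta_{2s}\le\delta$.

We may assume that $s>s_q(A)$. Let $u$ be given by Lemma \ref{witness}. Since $s\le s_r(A)$, we have $\sum_i\varepsilon_iu_i^r<0$. The mean value theorem gives
$$|t^q-t^r|\le(q-r)\begin{cases}t/(1-q)&\text{if }t\ge1,\\1/r&\text{if }0\le t\le1.\end{cases}$$
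At most $M$ entries of $u$ outside $T$ are nonzero. By \eqref{K} and Lemma \ref{shape},
$$2[s-s_q(A)-1]\le K\le\sum_i|u_i^q-u_i^r|\le(q-r)\left(\frac{Bs}{1-q}+\frac Mr\right)\lesssim\frac M{\log N}.$$
Since $s_q(A)\ge cM$ and $M/\log N\to\infty$, this proves (ii).
\end{proof}

\section{Conclusions}\label{s5}

The relaxation degree does not determine how well a penalty performs, but it limits the possible gain over $\ell_q$ on every matrix. Under the RIP, any gain at order $s$ requires $\Theta\gtrsim s$. Without the RIP, the gain is at most $1+C_2N\Theta^2/M$. Theorem \ref{sharp} shows that both statements are optimal up to constants in its stated ranges. For Gaussian matrices of proportional size, adding parameters to a penalty while keeping the relaxation degree of $\ell_q$ cannot raise the leading term of the uniform recovery order. We have not determined the best constants, and the results do not address individual signals or the output of local algorithms.

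\end{document}
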